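# On the Thickness of the Layers Needed to Grow Elementary Trapping Sets from Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Searches for the elementary trapping sets (ETSs) of low-density parity-check (LDPC) codes grow a cycle through a nested sequence of leafless ETSs. The layered superset (LSS) characterization adds one variable node per layer, and the later dot-path-lollipop characterization allows thicker layers. We determine how the thickness $m$ of the layers trades against the length of the initial cycle. Fix the variable node degree $d\ge3$ and let $a\to\infty$. For almost all labeled leafless structures in an $(a,b)$ class with $b\le\sqrt a$, the shortest usable cycle has length
$$(1+o(1))\,\frac{d\,a}{(d-2)\,m^2\,(d-1)^{m+1}\ln(d-1)},$$
provided that $m\ge(\ln\ln a)^2$ and that this expression grows faster than $\ln a$. In particular, these structures cannot be grown from cycles of length $a^{o(1)}$ without a layer of $(1-o(1))\log_{d-1}a$ nodes. We also construct $(a,0)$ ETSs that need a layer of $2\log_{d-1}a-O(\ln\ln a)$ nodes whichever cycle is used, and show that the constant 2 is optimal.

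## I. Introduction

The error floor of an LDPC code is governed by its trapping sets [1], and mostly by the elementary ones. These sets are usually found by enumerating cycles of the Tanner graph and enlarging them step by step. The cost of such a search increases quickly with the length of the cycles and with the number of nodes added in one step.

Karimi and Banihashemi [2] studied searches that add one variable node at a time, and called the resulting ETSs layered supersets of the cycle. For variable degrees 3 to 6 and $a,b\le10$, they found by enumeration that most structures are LSSs of short cycles. Hashemi and Banihashemi covered the exceptions, first by adding further initial structures [3], and then by allowing path and lollipop expansions, which add several nodes at once [4]. This dot-path-lollipop (dpl) characterization reaches every leafless ETS when the size of the expansions is unrestricted. It has been extended to irregular codes [5] and applied to quantum decoding [6]. The expansions needed for a given finite range of classes are found by computer. Analytical results on ETSs, such as [7] and [8], concern their multiplicities and minimum sizes. To our knowledge, the rate at which the expansions must grow with $a$ has not been determined.

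In this paper, we allow arbitrary layers of at most $m$ variable nodes. This includes the LSS search ($m=1$) and every dpl search with expansions of size at most $m$. For each fixed $d\ge3$, we prove three results.

1. Theorem 1 is a lower bound on the length of the initial cycle for a random structure with any given degrees. It holds when $m\to\infty$ and the bound is much larger than $m$.
2. Theorem 2 shows that the bound is attained, including its constant, when $b\le\sqrt a$, $m\ge(\ln\ln a)^2$, and the bound is much larger than $\ln a$. In this range, the thickness needed for a given cycle length takes one of two consecutive values.
3. Theorem 3 shows that the worst $(a,0)$ structures need thickness $(2+o(1))\log_{d-1}a$, even if cycles of all lengths are available.

For $m=1$, the growth of an LSS is two-neighbor bootstrap percolation, and we borrow from that literature. Janson *et al.* [9] analyzed the process on binomial random graphs. Feige *et al.* [10] found the order of the smallest percolating set in those graphs, and a lower bound for random regular graphs was given in [11]. Angel and Kolesnik [12] improved the lower bound of [10] by a large deviation estimate. The exponent in our Theorem 1 is the analog of theirs, and the idea of greedily selecting unusually large subcritical clusters comes from [10]. These works treat $m=1$ and unconstrained initial sets, and the bounds of [10] and [12] differ by a constant factor. The proof of Theorem 3 adapts the edge exchange of Erdős and Sachs [13].

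Section II contains the notations, and Section III introduces thick layers. The three theorems are proved in Sections IV, V and VI. Section VII concludes the paper.

## II. Definitions and Notations

We consider Tanner graphs of girth at least 6 in which every variable node has degree $d\ge3$, and we write $q=d-1$. A set of $a$ variable nodes is an $(a,b)$ *ETS* if, in its induced subgraph, $b$ check nodes have degree one and all the others have degree two. Its *normal graph* $H=(V,E)$ has the variable nodes as vertices and the degree-two check nodes as edges. Thus $H$ is simple and its degrees add up to
$$M=da-b.$$
A cycle of $H$ with $k$ vertices has *length* $2k$, as in the Tanner graph. A vertex of degree less than $d$ is *deficient*. There are at most $b$ such vertices.

A set $A\subseteq V$ is *leafless* if it induces a connected graph of minimum degree at least two. As in [2], the structures of interest are those for which $V$ is leafless. A walk is *non-backtracking* if it never uses the same edge twice in succession.

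A *random structure* is a uniformly random simple graph on $a$ labeled vertices with prescribed degrees in $\{2,\dots,d\}$. The degree $d$ is fixed, $a\to\infty$, and "w.h.p." means with probability tending to one, uniformly in the prescribed degrees. For $b\le\sqrt a$, the graph is connected w.h.p. by Lemma 2. A statement that holds w.h.p. then holds for almost all labeled leafless structures of the class.

We use the configuration model [14]. Each vertex receives as many *sockets* as its degree, and each of $M/2$ check nodes receives two. A uniformly random bijection joins the sockets of the two sides. This gives a bipartite graph $G$, whose normal graph $H$ corresponds to a uniformly random pairing of the vertex sockets. The graph $H$ is simple with probability bounded away from zero, and is then uniformly distributed. It therefore suffices to bound failure probabilities in this model.

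*Remark 1:* The probability of exceeding any fixed girth is also bounded away from zero [14], so our results hold for every fixed girth. For $b=0$, they also hold when non-isomorphic structures are counted, since the number of these is asymptotic to the labeled number divided by $a!$ [15].

## III. Layered Supersets with Thick Layers

We call $H$ an *$m$-LSS* of a cycle $C$ if there are leafless sets
$$V(C)=A_0\subset A_1\subset\cdots\subset A_t=V,\qquad |A_{i+1}\setminus A_i|\le m .$$
Let $x_m(H)$ be the least length of such a cycle, or $\infty$ if there is none. It is non-increasing in $m$.

*Example 1:* Let $d=3$. The $(6,0)$ structure whose normal graph is a triangular prism has $x_1=8$ and $x_2=6$. The $(6,4)$ structure formed by two triangles joined by an edge has $x_1=x_2=\infty$ and $x_3=6$.

Let $A$ be leafless. A *path expansion* of $A$ is an open or closed path whose ends lie in $A$ and whose nonempty interior lies outside $A$. A *lollipop expansion* is a path from a *root* in $A$ to a vertex $w\notin A$, followed by a cycle through $w$, with only the root in $A$. The *size* of an expansion is its number of new vertices. A leafless set is *$m$-closed* if it has no expansion of size at most $m$. The first assertion below is the observation behind the dpl characterization [4].

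**Lemma 1.** *Let $A$ be a leafless set in a simple graph.*

*(a) $A$ is $m$-closed if and only if no leafless $A'\supsetneq A$ has $|A'\setminus A|\le m$. In that case, $A$ contains every non-backtracking walk of at most $m+1$ edges with both ends in $A$.*

*(b) There is a least $m$-closed set containing $A$, called its closure. It is reached by applying expansions of size at most $m$ for as long as possible. The graph is an $m$-LSS of $C$ if and only if the closure of $V(C)$ is $V$.*

*(c) Suppose that all degrees lie in $\{2,\dots,d\}$, that $A$ is $m$-closed, and that $R=\lfloor m/2\rfloor\ge1$. The vertices at distance $1,\dots,R$ from $A$ induce a forest, each tree of which is joined to $A$ by exactly one edge. If no path leading away from $A$ in such a tree has more than $j$ deficient vertices, the tree has at least $q^{R-1-j}$ vertices at distance $R$.*

*Proof:* (a) Given $A'$, leave $A$ along an edge inside $A'$, and continue in $A'$ without backtracking until the walk meets $A$ or itself. This gives an expansion. Conversely, adding to $A$ an expansion, or a non-backtracking walk with both ends in $A$, gives a leafless set.

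(b) Let $B\supseteq A$ be $m$-closed, and let $A'\supset A$ be leafless with $|A'\setminus A|\le m$. Then $B\cup A'$ is leafless, so $A'\subseteq B$ by (a). All the claims follow by induction.

(c) Take a breadth-first forest rooted at $A$. Consider an edge that is not in the forest, is not inside $A$, and has both ends at depth at most $R$. With two forest paths, it would form a walk excluded by (a). For the count, descend a tree by choosing a uniformly random child at each step. The descent always reaches distance $R$, and ends at any given vertex with probability at most $q^{-(R-1-j)}$. ∎

## IV. A Lower Bound on the Length of the Initial Cycle

Define
$$T=\frac{M}{(d-2)\,m^2\,q^{m+1}}. \tag{1}$$
The following heuristic explains this quantity. After $j$ expansions of size about $m$, about $j(d-2)m$ edges leave the current set. Two of them belong to a common path expansion of size at most $m$ with probability about $q^{m+1}/((d-2)M)$. The $j$th expansion thus makes about $j/T$ new ones available, and the growth tends to die out while $j<T$. We show that it survives with probability at most about $e^{-T/2}$. There are only about $q^k$ cycles with $k$ vertices to try.

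**Theorem 1.** *Let $H$ be a random structure, with any value of $b$. Suppose that $m\to\infty$ and $T/m\to\infty$. Then, for every fixed $\epsilon\in(0,1)$, w.h.p.*
$$x_m(H)\ge(1-\epsilon)\,T/\ln q .$$

*Proof:* Let $k\le k_0=(1-\epsilon)T/(2\ln q)$, so that $k\le T=o(M)$. Condition on the presence of a given cycle $C$ with $k$ vertices. Let $\mathcal E$ be the event that $H$ is simple and is an $m$-LSS of $C$. We shall prove that
$$\Pr(\mathcal E)\le\exp\big(-(1/2-\epsilon/4)T+o(T)\big). \tag{2}$$
The expected number of cycles with $k$ vertices is at most $(qM/(M-2k))^k$. Its sum over $k\le k_0$ is at most $e^{(1-\epsilon)T/2+o(T)}$. Hence (2) implies the theorem.

*The exploration.* We expose a growing connected subgraph $F$ of the bipartite graph $G$, starting from $C$. An exposed edge is a *collision* if it leads to a node already in $F$. Let $c$ be the number of collisions so far, so that $F$ has $c+1$ independent cycles. Let $A$ be the closure of $V(C)$ in the normal graph of $F$. Each expansion adds an independent cycle, and so
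$$|A|\le k+mc. \tag{3}$$
We number the vertices of $A$ in order of entry, breaking ties by label.

The *inner* nodes are the check nodes if $m$ is odd, and the variable nodes if $m$ is even. The remaining nodes are *outer*. To *complete* a node is to expose all its free sockets. We first complete the inner nodes of $C$. While $c<T$, we then perform one of two steps.

- *Ordinary step.* If an outer node within distance $m-1$ of $A$ in $F$ has a free socket, expose the first such socket. It leads to a new inner node, because all inner nodes of $F$ are complete. Complete that node.
- *Special step.* Otherwise, among the lollipop expansions of $A$ in $H$ of size at most $m$, take one whose root has the least number. Expose it and complete its inner nodes.

Between steps, every node of $F$ is within distance $m+1$ of $A$ in $F$.

On $\mathcal E$, a special step is possible whenever it is called for. Indeed, $|A|\le2mT<a$ by (3), so $A$ has an expansion of size at most $m$ in $H$, and this expansion is not contained in $F$. Since no ordinary step is possible, $F$ contains every path of $G$ that starts in $A$ and has at most $m+1$ edges. Hence $F$ contains every path expansion of size at most $m$, and the expansion must be a lollipop.

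Moreover, the cycle of the chosen lollipop has an edge $f\notin F$. Otherwise, it would contain an edge outside a breadth-first forest of $F$ rooted at $A$. That edge and two forest paths would form a non-backtracking walk of at most $2m+2$ edges of $F$ that leaves $A$ and returns to it. This contradicts Lemma 1(a).

*Scripts.* A special step depends on unexposed edges, so we take a union bound over its outcomes. Removing $f$ from the lollipop leaves a stem and two branches. A *description* of the step records the number of the root, the lengths of these three parts, and the sockets by which the lollipop leaves its variable nodes. At each new variable node, a socket is specified by its rank among those other than the entry socket. A lollipop of size $l$ allows $O(l^2)$ choices of lengths and at most $dq^{l+1}$ choices of sockets. There are thus $O(m^2q^m)$ descriptions for each root number.

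A *script* is a finite sequence of descriptions whose root numbers are non-decreasing and at most $2mT$. On $\mathcal E$, the special steps form a script. The reason is that a lollipop used later, with a smaller root number, would already have been available at the earlier step.

For a fixed script $\sigma$, run the exploration with the special steps dictated by $\sigma$. In each such step, follow the stem and the branches, expose $f$, and then complete the inner nodes. Abort if this does not produce a lollipop as described, with $f$ previously unexposed. Abort also if the script runs out or the normal graph of $F$ ceases to be simple. Call the run *successful* if it reaches $c\ge T$ after using all of $\sigma$. Every choice in this run depends only on edges already exposed. On $\mathcal E$, some script has a successful run.

*Collisions must come early.* Put
$$N=\frac{q^{\lceil m/2\rceil}}{q-1},\qquad B=m\big((d-2)N+d\big).$$
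At most $(d-2)|A|$ edges of $H$ leave $A$. Each leads to fewer than $N$ inner nodes within distance $m$ of $A$ in $G$, and at most $d|A|$ further inner nodes lie inside $A$. If the $n$th ordinary step begins after $c$ collisions, (3) therefore gives
$$n\le B(c+k/m). \tag{4}$$

Fix $\delta\in(0,1/2)$ with $\int_{2\delta}^1\ln(1/y)\,dy\ge1-\epsilon/4$, and set
$$y_n=\delta+\frac n{BT},\qquad \theta_n=\max\{1,1/y_n\}\le1/\delta .$$
Give a collision the weight $\theta_n$ if exactly $n$ ordinary steps have begun when it occurs. Let $Z_\sigma$ be the product of these weights if the run is successful, and zero otherwise. By (4), the $i$th collision has $y_n\le2\delta+(i-1)/T$ for large $m$. A successful run thus satisfies
$$\ln Z_\sigma\ge T\int_{2\delta}^1\ln(1/y)\,dy\ge(1-\epsilon/4)T. \tag{5}$$

*The expectation of $Z_\sigma$.* Every completed special step contains a collision. The start and the special steps therefore expose $O(mT)=o(BT)$ edges in total. By (4), the whole run exposes $O(BT)$ edges. Each exposure is consequently a collision with conditional probability $O(BT/M)=o(1/m)$. We bound the conditional expectation of the factor that each part of the run contributes to $Z_\sigma$.

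The start has $O(T)$ exposures, and contributes $e^{o(T)}$.

In a special step, $f$ must join two specified free sockets, which has probability at most $2/M$. The other $O(m)$ exposures contribute at most a factor 2. The step thus contributes at most $4/(\delta M)$.

In an ordinary step, at most $\omega$ exposures can be collisions, where $\omega=1$ for odd $m$ and $\omega=q$ for even $m$. Each ordinary step increases the number of free outer sockets of $F$ by at most $q-1$. During the $n$th step, this number is at most $(q-1)n+O(mT)\le(q-1)BTy_n$. Since $\omega q^{2\lceil m/2\rceil}=q^{m+1}$ and $q-1=d-2$, definition (1) gives
$$\omega(q-1)B^2T/M=1+o(1).$$
Each of the $\omega$ exposures is therefore a collision with probability at most $(1+o(1))y_n/(\omega B)$. The step contributes at most
$$\exp\big((1+o(1))\,y_n(\theta_n-1)/B\big)=\exp\big((1+o(1))\max\{0,1-y_n\}/B\big).$$
Each of these bounds is at least one, and their product over all $n\ge1$ is at most $e^{T/2+o(T)}$.

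By successive conditioning, a script with $u$ descriptions satisfies
$$\mathbb E Z_\sigma\le e^{T/2+o(T)}\big(4/(\delta M)\big)^u .$$
Let $\beta$ be $4/(\delta M)$ times the number of descriptions per root number. Then $\beta=O(m^2q^m/M)=O(1/T)$. Summing over the non-decreasing sequences of root numbers gives
$$\sum_\sigma\mathbb E Z_\sigma\le e^{T/2+o(T)}(1-\beta)^{-2mT}=e^{T/2+o(T)+O(m)}.$$
As $m=o(T)$, Markov's inequality and (5) give (2). ∎

*Remark 2:* Letting $m$ grow slowly shows that, for any $x=o(a)$, a random structure is w.h.p. not an LSS of a cycle of length at most $x$. Theorem 1 also shows that cycles of length $a^{o(1)}$ require layers of $(1-o(1))\log_qa$ nodes.

## V. Cycles That Attain the Lower Bound

Throughout this section, we assume that
$$b\le\sqrt a,\qquad m\ge(\ln\ln a)^2,\qquad T/\ln a\to\infty. \tag{6}$$
It follows that $q^m\le a$ for large $a$, and that $T/m\to\infty$. We now work directly with the random pairing of the vertex sockets.

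### A. Large Sets Generate the Whole Structure

Let $e(X)$ denote the number of edges between $X$ and $V\setminus X$.

**Lemma 2.** *There is $\alpha=\alpha(d)>0$ such that a random structure with $b\le\sqrt a$ has the following properties w.h.p.*

*(a) No path with at most $\frac13\log_qa$ edges contains three deficient vertices.*

*(b) $e(X)\ge\alpha\min\{|X|,a-|X|\}$ for every $X\subseteq V$.*

*Proof:* The expected number of paths with $l=O(\ln a)$ edges whose ends and some interior vertex are deficient is $O(lb^3q^l/a^2)$. Its sum over $l\le\frac13\log_qa$ is $o(1)$, which proves (a).

For (b), we use [16, Lemma 5.3]: a random pairing with all degrees in $\{3,\dots,d\}$ has edge expansion bounded below by a positive constant w.h.p. Suppressing the vertices of degree two in our pairing gives such a random pairing. By (a), a simple $H$ is recovered from it by inserting at most two vertices into each edge. This changes the expansion by at most a constant factor. ∎

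**Lemma 3.** *Under (6), there is $c_0=c_0(d)$ such that w.h.p. the only $m$-closed set with at least $c_0(aq^{-m}+\ln a)$ vertices is $V$.*

*Proof:* Assume the properties of Lemma 2. Let $A\ne V$ be $m$-closed, with $z$ vertices, and put $R=\lfloor m/2\rfloor\le\frac12\log_qa$. A path with $R$ vertices contains at most four deficient ones. By Lemma 1(c), the number $n$ of vertices at distance $R$ from $A$ is at least $e(A)q^{R-5}$. If $z>a/2$, this exceeds $a-z$, which is impossible. Hence $z\le a/2$ and $n\ge\alpha zq^{R-5}$.

A connected set of $z$ vertices can be encoded by one vertex and $dz$ bits, which tell a breadth-first search which sockets to follow. Fix one of these $a2^{dz}$ encodings and expose the corresponding spanning tree of $A$. Then pair all the sockets at vertices within distance $R-2$ of $A$.

If $A$ is as above, the vertices at distance $R-1$ now have $n\ge\alpha zq^{R-5}$ unpaired sockets, and these must lead to distinct new vertices. After $j$ of them are paired, the next one must avoid at least $j$ unpaired sockets of the vertices just found. The probability of this event is at most
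$$\prod_{j<n}(1-j/M)\le\exp\big(-c_1z^2q^m/a\big)$$
for some $c_1=c_1(d)>0$. If $c_0$ is large and $z\ge c_0aq^{-m}$, this is at most $e^{-(d+1)z}$. Finally, $\sum_{z\ge c_0\ln a}a2^{dz}e^{-(d+1)z}=o(1)$. ∎

### B. Triggering a Long Sequence of Expansions

We construct a path $P$, starting at a vertex $v_0$ of degree $d$, and close it into a cycle at the end. Let $\langle P\rangle$ be the least set that contains $V(P)$ and contains every non-backtracking walk of at most $m+1$ edges whose ends it contains. By Lemma 1(a), the closure of any cycle containing $P$ includes $\langle P\rangle$.

Fix $\eta\in(0,1/100)$, and put
$$\gamma=1-11\eta,\qquad s=\lceil\eta m\rceil,\qquad h=\Big\lceil\frac{m+1}2\Big\rceil-s,\qquad h'=\Big\lfloor\frac{m+1}2\Big\rfloor-s,$$
$$D=(d-2)(m-5s)q^s,\qquad K=\lceil q^{s/2}\rceil,\qquad I(\lambda)=\lambda-1-\ln\lambda .$$

A vertex is *seen* if it is $v_0$, is deficient, or has a paired socket. In this section, a pairing is a *collision* if it leads to a seen vertex. The construction will make at most $Q=Tq^{m/2+o(m)}$ pairings. Since $b\le\sqrt a\le aq^{-m/2}$, each pairing is a collision with conditional probability at most
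$$\rho=\frac{d(Q+b+1)}{M-2Q}=q^{-m/2+o(m)}. \tag{7}$$

*Fans and twigs.* To expose the *fan* of height $i$ at a socket, we pair that socket (level 1), then the other sockets of the vertex found (level 2), and so on up to level $i$. A fan, possibly partly exposed, is *clean* if none of its pairings was a collision. Its unpaired sockets are its *tips*. A clean fan of height $i$ has $q^i$ tips, carried by $q^{i-1}$ vertices at depth $i$.

A *twig* is a clean fan exposed to level at most $h$. It is *full* if all $h$ levels are exposed, and is a *bud* if nothing beyond level $h'-s$ is exposed. Twigs are obtained by cutting a clean fan at a socket of a vertex $u$ after its first $s$ levels. This gives $q^s$ twigs, which we say are *anchored* at $u$.

To *grow* a bud is to make its missing pairings, level by level, until it is full or a collision occurs. A collision discards the twig being grown and the twig, if any, whose tip was hit. The twigs in use are always disjoint.

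*Links.* We maintain a *stock* of full twigs anchored in $\langle P\rangle$. A growth produces a *link* if it ends by hitting a tip of a stock twig at one of the levels $h'-s+1,\dots,h'$. The two anchors are then joined by a non-backtracking walk with at most $2s+h+h'=m+1$ edges.

Consider the vertices of this walk at depths $1,\dots,h-s$ in the stock twig and at depths $1,\dots,h'-2s$ in the growing twig. There are $m+1-5s$ of them. Each has $d-2$ sockets off the walk. Each such socket carries a clean fan whose first $s$ levels are exposed, and in which nothing beyond level $h'$ is exposed. Cutting these fans gives at least $D$ buds anchored on the walk. We put $D$ of them into use as the *buds of the link*.

The last vertex of $P$ carries a clean fan of some height $\ell$, called the *head*. The following routine tests whether $P$ should be extended to a vertex $v$ at depth $\ell$ of the head.

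---

**Routine 1:** Trial at $v$, with parameters $L$ and $\ell'$.

1. Choose two unpaired sockets $e,e'$ of $v$. Expose the fan of height $s$ at $e$, and grow its $q^s$ buds. Put the resulting links in a queue.
2. Repeat $L$ times: remove a link from the queue, grow its buds, and add the resulting links to the queue. Fail if there is no link to remove.
3. Expose the fan of height $\ell'$ at $e'$, and report success.

Discarded buds are skipped. The trial is aborted as soon as the fan in Line 1 or Line 3 has a collision, a pairing hits a tip of the head, or $K$ collisions have occurred.

---

After a success, we extend $P$ through the head to $v$ and take the fan at $e'$ as the new head. By induction, the walks of all the links of this trial lie in $\langle P\rangle$. We add the full twigs of the trial that are still in use to the stock. All its other twigs, and all the twigs of an unsuccessful trial, are discarded.

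**Lemma 4.** *Let $0\le L\le m^4$ and $m^{-3}\le\lambda\le1$, and suppose that $\ell$, $\ell'$ and $I(\lambda)L$ are $o(m)$. Suppose also that $L=0$, or that the stock has at least $\lambda DT/\gamma+K$ twigs. Then, conditionally on the past, the trial succeeds with probability at least $m^{-11}e^{-I(\lambda)L}$.*

*Proof:* A trial makes at most $q^{m/2+o(m)}$ pairings. By (7) and Markov's inequality, it has $K$ collisions with probability at most $q^{-s/2+o(m)}$. One of the two fans has a collision with probability at most $(q^s+q^{\ell'})\rho$. A tip of the head is hit with probability at most $q^{m/2+o(m)}/M\le q^{-m/2+o(m)}$. The trial is thus aborted with probability at most $q^{-s/3}$. This settles the case $L=0$.

Let $L\ge1$. Until an abort, the stock has at least $S=\lambda DT/\gamma$ twigs. A bud has $(1-q^{-s})q^{h'}/(d-2)$ pairings at the levels that can produce a link, and none of them is made before its growth. Each is reached with probability at least $1-q^h\rho=1-o(1)$. It then hits a stock tip with probability at least $Sq^h/M$. By (1), a growth produces a link with conditional probability at least
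$$(1-o(1))\frac{Sq^{h+h'}}{(d-2)M}=(1-o(1))\frac{(1-5s/m)^2}{\gamma}\cdot\frac\lambda D\ \ge\ p:=\frac{\lambda}{D-K}.$$

Unless the trial is aborted, at least $q^s-K$ buds are grown in Line 1, and at least $D-K$ are grown for each link. Couple these growths with independent Bernoulli($p$) variables, so that the value one implies a link. Some variable for Line 1 equals one with probability at least $\lambda/(2dm)$. In that case, Line 2 does not fail provided that the associated branching process, with offspring distribution $\mathrm{Bin}(D-K,p)$, has at least $L$ members.

By the Otter–Dwass formula [17], this process has exactly $L$ members with probability
$$\frac1L\Pr\big(\mathrm{Bin}(L(D-K),p)=L-1\big)=(1+o(1))\frac{e^{-\lambda L}(\lambda L)^{L-1}}{L!}\ge\frac{e^{-I(\lambda)L}}{3L^{3/2}} .$$
Here we used $L=o(D)$ and $L!\le eL^{L+1/2}e^{-L}$. The probability of success is therefore at least
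$$\frac{m^{-10}}{6d}\,e^{-I(\lambda)L}-q^{-s/3}\ge m^{-11}e^{-I(\lambda)L}.\qquad∎$$

### C. The Shortest Initial Cycle

**Theorem 2.** *Let $H$ be a random structure with $b\le\sqrt a$. Suppose that $m\ge(\ln\ln a)^2$ and $T/\ln a\to\infty$. Then, for every fixed $\epsilon\in(0,1)$, w.h.p.*
$$(1-\epsilon)\,T/\ln q\le x_m(H)\le(1+\epsilon)\,T/\ln q .$$

*Proof:* The lower bound is Theorem 1. For the upper bound, choose $\eta$ so that $1/\gamma<1+\epsilon$.

*Rounds.* A *round* with parameters $(L,\lambda)$ uses a head of height
$$\ell=1+\Big\lceil\log_q\big(4m^{11}e^{I(\lambda)L}\ln a\big)\Big\rceil=\frac{I(\lambda)L}{\ln q}+O(\sqrt m). \tag{8}$$
It runs trials at the deepest vertices of the head until one succeeds, skipping any vertex whose tip has been hit. The parameter $\ell'$ is the height needed by the next round, or zero in the last round. The first head is exposed at $v_0$, and is clean w.h.p.

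An unsuccessful trial causes at most one other vertex to be skipped, so at least $q^{\ell-1}/2$ trials are available. If Lemma 4 applies to them, the round fails with probability at most $a^{-2}$.

We perform the following rounds, where $L_0=\lceil m^{2/3}\rceil$.

| Phase | Number of rounds | $L$ | $\lambda$ |
|---|---|---|---|
| 1 | $\lceil T/m\rceil$ | $0$ | $1$ |
| 2 | $\lceil T/(\gamma L_0)\rceil$ | $L_0$ | $\lambda_i=\max\{m^{-3},\gamma iL_0/T\}$ in round $i=0,1,\dots$ |
| 3 | $\lceil T/m\rceil$ | $m^4$ | $1$ |

In every round, $I(\lambda)L=O(m^{2/3}\ln m)$, and so $\ell=o(m)$. There are $O(Tm^{-2/3})$ rounds, each with at most $q^{o(m)}$ trials. This justifies the bound $Q$ used in (7).

A round discards at most $Kq^\ell\le q^s/4$ stock twigs. Its successful trial adds at least $q^s+LD-2K$. The net gain is thus at least $LD+q^s/2$. Since $D\le dmq^s$, every trial in round $i$ of Phase 2 starts with a stock of at least
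$$iL_0D+\frac{Tq^s}{4m}+K\ \ge\ \lambda_iDT/\gamma+K.$$
In the same way, every trial of Phase 3 starts with at least $DT/\gamma+K$ twigs. Lemma 4 therefore always applies, and w.h.p. all rounds succeed.

*The length of $P$.* The function $I$ decreases on $(0,1]$ and has integral $1/2$. Hence
$$L_0\sum_iI(\lambda_i)\le L_0I(m^{-3})+\frac T\gamma\int_0^1I(\lambda)\,d\lambda=\frac T{2\gamma}+o(T).$$
By (8), $P$ has at most $T/(2\gamma\ln q)+o(T)$ vertices.

*Closing the cycle.* The last vertex of $P$ has the unpaired socket $e'$. A second socket of $v_0$, fixed at the outset, is still unpaired with probability at least $1-\rho$. At these two sockets, expose fans of height $t=\lceil\log_q(mT)\rceil$, abandoning any branch that has a collision or is hit. This takes $O(mT)$ further pairings, which we include in $Q$.

A given branch is lost with probability at most $2t\rho$. This is $o(1)$ because $t=O(\ln a)$ and $m\ge(\ln\ln a)^2$. By Markov's inequality, w.h.p. each fan contains at least $mT/(2q)$ vertices outside $P$.

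By Lemma 2(b), a set $X$ with $mT/(2q)\le|X|\le a/2$ has at least $\alpha|X|/d-|V(P)|\ge\alpha|X|/(2d)$ neighbors outside $X\cup V(P)$. The neighborhoods of the two fans in $H-V(P)$ therefore exceed $a/2$ vertices, and meet, within $O(\ln a)$ steps. As $\ln a=o(T)$, the path $P$ lies on a cycle $C$ of length at most $(1+\epsilon)T/\ln q$.

*The closure of $C$.* The successful trials of Phase 3 contain at least $m^3T$ links. The walk of each link contains the vertex whose tip was hit, and this vertex belongs to no later twig. These vertices are thus distinct, and $|\langle P\rangle|\ge m^3T$. By (1) and (6), this exceeds $c_0(aq^{-m}+\ln a)$. Lemma 3 shows that the closure of $V(C)$ is $V$. ∎

*Remark 3:* As in [2], the cycle in Theorem 2 is allowed to have chords. The lower bound applies to all cycles, including the chordless ones used in [4].

**Corollary 1.** *Let $b\le\sqrt a$, $x/\ln a\to\infty$ and $\ln(a/x)\ge(\ln\ln a)^3$. Define $\mu>0$ by*
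$$\mu^2q^{\mu+1}=\frac{d\,a}{(d-2)\,x\ln q}.$$
*For every fixed $\epsilon>0$, the least $m$ for which a random structure is an $m$-LSS of a cycle of length at most $x$ lies w.h.p. between $\lceil\mu-\epsilon\rceil$ and $\lceil\mu+\epsilon\rceil$.*

*Proof:* We have $M\sim da$ and $\mu=\log_q(a/x)-2\log_q\ln(a/x)+O(1)$. For $m=\lceil\mu-\epsilon\rceil-1$, the value of $T/\ln q$ is at least $(1-o(1))q^\epsilon x$. For $m=\lceil\mu+\epsilon\rceil$, it is at most $q^{-\epsilon}x$. In both cases $T=\Theta(x)$, and Theorem 2 applies. ∎

*Example 2:* For $d=3$, Theorem 2 gives $x_m\sim3a/(m^2\,2^{m+1}\ln2)$. If all cycles of length up to $(\ln a)^2$ are enumerated, the required thickness is $\log_2a-4\log_2\ln a+O(1)$.

## VI. Structures That Need Twice the Typical Thickness

For a typical structure, a longer initial cycle compensates for thinner layers. We now give structures for which no cycle does so.

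**Theorem 3.** *Fix $d\ge3$.*

*(a) Every leafless $(a,b)$ structure is an $m$-LSS of each of its cycles for $m=2\lfloor\log_qa\rfloor+2b+4$.*

*(b) For every $r\ge2$, there is a connected $(a,0)$ structure with $q^{r-1}\le a=O(r^2q^r)$ and Tanner girth greater than $2r$ that is not a $(2r-1)$-LSS of any cycle. It thus needs a layer of at least $2\log_qa-4\log_q\ln a-O(1)$ nodes.*

*Proof:* (a) If the closure of a cycle were not $V$, Lemma 1(c) with $j=b$ would give more than $a$ vertices.

(b) Take a tree of depth $r$, with root $u$, in which all vertices of depth less than $r$ have degree $d$. Add isolated vertices to obtain an even number $n=\Theta(r^2q^r)$ of vertices, with a sufficiently large constant. Define the *height* $\phi(z)$ to be $r$ minus the depth of $z$ on the tree, and zero elsewhere. For a path or cycle $Z$, let $\phi(Z)$ be its greatest height. Call $Z$ *short* if it has at most $r+\phi(Z)$ edges.

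Among the simple graphs on these vertices that contain the tree, have maximum degree $d$ and have no short cycle, let $J$ have the most edges. All non-tree edges of $J$ join vertices of height zero. We claim that $J$ is $d$-regular.

Consider a short path that starts at a given vertex of height zero and has greatest height $j$. It first reaches that height by $j$ consecutive steps from child to parent, and these steps involve no choice. They can begin in at most $r+1$ positions, and there are at most $r$ other steps. Summing over $j$, the number of such short paths is $O(r^2q^r)$.

Suppose that $J$ is not regular. Choose two deficient vertices $y_1,y_2$. If there is only one, it lacks at least two edges by parity, and we take $y_1=y_2$. Let $X$ consist of the tree and all the ends of short paths from $y_1$ or $y_2$. By the choice of $n$, some vertex $z_1$ is neither in $X$ nor adjacent to it.

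If $z_1$ is deficient, adding $y_1z_1$ creates no short cycle, a contradiction. Otherwise, take a neighbor $z_2$ of $z_1$, and replace $z_1z_2$ by $y_1z_1$ and $y_2z_2$. A new cycle $Z$ has one of two forms.

- Removing its new edges leaves one or two paths of $J$, each from $\{y_1,y_2\}$ to $\{z_1,z_2\}$. None of them is short, so $Z$ is not short.
- Removing its new edges leaves a path $Z_1$ from $z_1$ to $z_2$ and a possibly trivial path $Z_2$ from $y_1$ to $y_2$. Since $Z_1$ and $z_1z_2$ form a cycle of $J$, the path $Z_1$ has at least $r+\phi(Z_1)$ edges. The path $Z_2$ has at least $\phi(Z_2)$ edges. Again $Z$ is not short.

The new graph has more edges than $J$. This contradiction proves the claim.

Heights change by at most one along an edge. Every cycle $Z$ of $J$ is therefore at distance at least $r-\phi(Z)$ from $u$, and it has more than $r+\phi(Z)$ vertices. It follows that
$$\text{a connected subgraph of }J\text{ containing }u\text{ and a cycle has more than }2r\text{ vertices.} \tag{9}$$

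Let $v$ be a neighbor of $u$, and take $d$ copies of $J-uv$. Join a new vertex to all the copies of $u$, and a second new vertex to all the copies of $v$. Let $H$ be the component of the first new vertex. It is $d$-regular, has between $q^{r-1}$ and $dn+2$ vertices, and all its cycles have more than $r$ vertices.

A cycle of $H$ meets at most two copies, so it misses some copy $Y$. Consider a nested sequence of leafless sets from this cycle to $V$, and let $A$ be its first member that meets $Y$. Let $W$ be a component of the graph induced by $A\cap Y$. Then $W$ lies in a single layer and contains $u$ or $v$.

If $W$ contains both, the edge $uv$ of $J$ closes a cycle with $W$. If it contains only one, that vertex has degree at least one in $W$ and all the others have degree at least two, so $W$ contains a cycle. In either case, (9) applies to $W\cup\{u\}$ and gives $|W|\ge2r$. ∎

## VII. Conclusion

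We studied how far the characterization of ETSs by nested sequences of leafless sets can be carried beyond small classes. For every fixed $d\ge3$, layers of bounded thickness and cycles of sublinear length reach only a vanishing fraction of the large structures with $b\le\sqrt a$. In the range (6), the shortest usable cycle of a typical structure has length $(1+o(1))T/\ln(d-1)$, so one more node per layer shortens it by a factor of about $d-1$. The lower bound holds for arbitrary layers, and no new type of expansion of the same size can avoid it. In the worst case with $b=0$, the required thickness is $(2+o(1))\log_{d-1}a$.

Theorems 1 and 2 are asymptotic in $a$, and they count structures without regard to their harmfulness in a particular code. We have not proved that Theorem 1 is tight for $b>\sqrt a$ or for $m<(\ln\ln a)^2$. We have also not determined the exact trade-off for cycles of length $O(\ln a)$.
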